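# How many view pairs can share one feature space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Multi-view Graph Embedding (PMvGE) maps $D$ views into one $K$-dimensional space, and it allows the links of some view pairs to be missing. We ask how large $K$ must be when each observed pair, taken alone, needs only $r$ dimensions. If all pairs are observed, the worst-case answer is exactly $r\binom D2$. If a well-chosen vanishing fraction is missing, $rD^{1+o(1)}$ dimensions suffice. We prove that $K=O(rD)$ nevertheless serves only $o(D^2)$ pairs, whichever pairs and neural networks are chosen. This extends the Ruzsa–Szemerédi theorem from induced matchings to approximate low-rank factorizations. The obstruction disappears when each view pair has its own slope in addition to its own intercept. The required dimension is then exactly $r(2D-3)$, and we find the exact optimal error on the extremal family for every smaller $K$.

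**Table 1.** Dimension needed to approximate all cross-view similarities of rank $r$. The fraction $\delta\in(0,1)$ is fixed, and $D\to\infty$.

| | All view pairs | Best choice of a fraction $\delta$ of the pairs |
|---|---|---|
| PMvGE | $r\binom D2$ | between $\Omega(rD\sqrt{\log^*D})$ and $rD^{1+o(1)}$ |
| PMvGE with slopes | $r(2D-3)$ | $(2-2\sqrt{1-\delta}+o(1))\,rD$ |

## 1 Introduction

Data of different types, such as images, tags and user profiles, are often compared by mapping all of them into a shared space. In PMvGE (Okuno et al., 2018), a neural network $f^{(d)}$ sends the data vectors of view $d$ to $\mathbb R^K$. The expected link weight between $x$ in view $d$ and $x'$ in view $e$ is
$$\alpha^{(d,e)}\exp\langle f^{(d)}(x),f^{(e)}(x')\rangle .$$
The model is fitted only on a set $\mathcal D$ of view pairs whose links are observed. Okuno et al. prove that it approximates any continuous positive definite similarity when $K$ and the networks are large enough.

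That theorem does not say what it costs to use a single space. The features relating images to tags need not be those relating images to users. Suppose that each pair in $\mathcal D$ could be modeled separately in $r$ dimensions. Concatenating these models takes $r|\mathcal D|$ dimensions, which may be quadratic in $D$. Yet each view carries at most $r(D-1)$ features, so one might hope for $O(rD)$ dimensions. The difficulty is that a feature meant for one pair also enters the inner products of other pairs.

In this paper, we study how many pairs a space of given dimension can serve. Our results are the following.

(1) When all pairs are observed, concatenation is optimal in the worst case, even if errors are tolerated (Section 4.1).

(2) Missing pairs allow dimensions to be reused. A known graph construction then gives almost all pairs in nearly linear dimension (Section 4.2).

(3) Linear dimension serves only a vanishing fraction of the pairs, however they are chosen (Section 4.3). This is our main theorem.

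(4) With one more scalar for each pair, $r(2D-3)$ dimensions are necessary and sufficient for all pairs (Section 5). For $D=100$, this replaces $4950r$ by $197r$.

## 2 Related works

**Approximation by inner products:** Okuno et al. (2019) add shift terms to the inner product and derive error rates. Kim et al. (2019) use an indefinite inner product, which approximates general similarities. Both analyze one view. Our lower bounds hold for every symmetric bilinear form, so they also apply to the multi-view versions of these models. Stuart and Wolf (2026) study which joint distributions contrastive architectures can represent. Bafna et al. (2026) show that logarithmically many extra dimensions accommodate many languages sharing one concept geometry. We allow each pair of views its own features.

**Induced matchings:** Ruzsa and Szemerédi (1978) proved that a graph on $D$ vertices made of $O(D)$ induced matchings has $o(D^2)$ edges. Birk et al. (1993) used induced matchings to share a channel without interference, and Alon et al. (2013) built nearly complete graphs from $D^{1+o(1)}$ of them. Section 4.2 transfers these ideas to PMvGE.

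For graphs of fixed positive density, the removal lemma of Fox (2011) shows that $D\,2^{\Omega(\log^*D)}$ induced matchings are needed. This rate is better than ours, but it concerns only embeddings that assign coordinates to pairs without any interference. Theorem 4.2 allows arbitrary directions, cancellation, unbounded features and constant error. To our knowledge, no superlinear bound was known in that generality.

**Degenerations of matrix multiplication:** The construction in Section 5 adapts the degeneration of Strassen (1987). Kopparty et al. (2020) proved Strassen's degeneration optimal by using varieties of low-rank matrices, and our converse is inspired by theirs. Applied to our problem, their theorem gives $K\ge 2D-O(\sqrt D)$ in the limit of zero error. We obtain the factor $r$, the exact threshold and the exact error below it.

## 3 The model and its required dimension

### 3.1 Preliminaries

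Let $D\ge2$ and $[D]=\{1,\dots,D\}$. The data vectors of view $d$ lie in a compact cube $\mathcal X_d$. We consider pairs of distinct views, so $\mathcal D$ is a simple graph on $[D]$. The complete graph is denoted by $\mathcal D_{\rm all}$. We model the logarithm of the expected link weight by
$$h^{(d,e)}(x,x')=\log\alpha^{(d,e)}+\beta^{(d,e)}\langle f^{(d)}(x),f^{(e)}(x')\rangle, \tag{1}$$
where $\alpha^{(d,e)},\beta^{(d,e)}>0$ are symmetric in $d,e$. **PMvGE** is the case $\beta\equiv1$. We call the general case **PMvGE with slopes**. A slope is an inverse temperature for one view pair.

We allow any continuous $f^{(d)}:\mathcal X_d\to\mathbb R^K$. Such maps are uniform limits of two-layer sigmoidal networks (Cybenko, 1989), so restricting to networks changes none of the dimensions or suprema below.

All lower bounds remain true when $\langle y,y'\rangle$ is replaced by $y^\top Jy'$ for any symmetric matrix $J$. All constructions use the ordinary inner product and $\alpha\equiv1$.

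### 3.2 Similarities of rank $r$

A *family of rank $r$* consists of functions
$$g^{(d,e)}(x,x')=\langle u_{de}(x),u_{ed}(x')\rangle\qquad(d\ne e),$$
with continuous maps $u_{de}:\mathcal X_d\to\mathbb R^r$. Thus each pair on its own is a 2-view PMvGE of dimension $r$.

Let $K_r(\mathcal D)$ be the least $K$ with the following property. For every family of rank $r$, on any cubes, and every $\varepsilon>0$, some $K$-dimensional PMvGE satisfies
$$\sup_{x,x'}|h^{(d,e)}(x,x')-g^{(d,e)}(x,x')|<\varepsilon\qquad\text{for all }\{d,e\}\in\mathcal D.$$
Define $K_r^{\rm slope}(\mathcal D)$ in the same way for PMvGE with slopes.

### 3.3 View pairs may use independent features

One family gives all our lower bounds. Put $p=r(D-1)$. A data vector of view $d$ is uniform on $[-\sqrt3,\sqrt3]^p$ and is divided into blocks $x=(x_e)_{e\ne d}$ with $x_e\in\mathbb R^r$. Define
$$g_*^{(d,e)}(x,x')=\langle x_e,x'_d\rangle .$$
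Concatenation writes this family as an inner product, so the approximation theorem of Okuno et al. (2018) covers it.

For independent $x,x'$, the function $g_*^{(d,e)}$ has mean zero and variance $r$. We measure the fit of model (1) by
$$R^2_{de}=1-\frac1r\,E\big[(h^{(d,e)}-g_*^{(d,e)})^2\big],\qquad N=\sum_{d<e}\max\{R^2_{de},0\}.$$
Here $R^2_{de}$ is the fraction of variance explained, and it may be negative. We call $N$ the *number of pairs served*. It gives partial credit for a partial fit and charges nothing for an abandoned pair. If $K=K_r(\mathcal D)$, the supremum of $N$ over PMvGE is at least $|\mathcal D|$.

## 4 PMvGE needs superlinear dimension

### 4.1 Concatenation is optimal when all view pairs are observed

**Theorem 4.1.** Let $B$ be the ratio of the largest slope to the smallest slope in (1). Then
$$B^2\sum_{d<e}(1-R^2_{de})\ \ge\ \binom D2-\frac Kr. \tag{2}$$
For PMvGE with $K\le r\binom D2$, the maximum of $\sum_{d<e}R^2_{de}$ is exactly $K/r$. Moreover, $K_r(\mathcal D_{\rm all})=r\binom D2$.

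Supplement B contains the proof. When every pair counts, no use of a coordinate is better than giving it to one feature of one pair.

### 4.2 Missing view pairs allow dimensions to be reused

A matching in $\mathcal D$ is *induced* if no other edge of $\mathcal D$ joins two of its vertices.

**Proposition 4.1.** If $\mathcal D$ is partitioned into $k$ induced matchings, then $K_r(\mathcal D)\le rk$.

To see this, use one block $\mathbb R^r$ for each matching. In that block, let $f^{(d)}$ equal $u_{de}$ if the matching contains $\{d,e\}$, and zero if it does not cover $d$. For $\{d,e\}\in\mathcal D$, the only matching covering both views is the one containing $\{d,e\}$. The inner product is therefore exactly $g^{(d,e)}$.

For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $D$, some graph on $D$ vertices misses at most $D^{2-\eta}$ edges and splits into at most $D^{1+\varepsilon}$ induced matchings. This follows from Alon et al. (2013, Theorem 2.6) by deleting vertices if necessary. Hence there are sets $\mathcal D$ with
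$$|\mathcal D|=(1-o(1))\tbinom D2,\qquad K_r(\mathcal D)\le rD^{1+o(1)}.$$

**Illustrative example.** PMvGE can beat Proposition 4.1 by a factor of order $\log D$. Take a left view and a right view for each subset of $[n]$, so that $D=2^{n+1}$. Observe the pair of a left view $a$ and a right view $b$ when $a\cap b=\emptyset$.

Use one block for each $z\subseteq[n]$. A view $a$ on either side puts $t^{|z|/2-|a|}u_{a,z\setminus a}$ in block $z$ if $z\supseteq a$, and zero otherwise. Here $z\setminus a$ is a view on the opposite side. Tracking set sizes in this way is the device of fast subset convolution (Björklund et al., 2007). For an observed pair, the inner product is
$$\sum_{z\supseteq a\cup b}t^{|z|-|a|-|b|}\langle u_{a,z\setminus a}(x),u_{b,z\setminus b}(x')\rangle=g^{(a,b)}(x,x')+O(t).$$
Letting $t\downarrow0$ gives $K_r(\mathcal D)\le r2^n$.

On the other hand, there are $(n+2)2^{n-1}$ pairs $(a,b)$ in which every element of $a$ is smaller than every element of $b$. For any two of them, the left set of one is disjoint from the right set of the other. No induced matching contains two such pairs, so Proposition 4.1 needs $k\ge(n+2)2^{n-1}$.

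### 4.3 Linear dimension serves a vanishing fraction of the view pairs

The example shows that lower bounds for induced matchings do not transfer directly to PMvGE. Nevertheless, the Ruzsa–Szemerédi obstruction persists. Let $\log^*D$ be the number of applications of $\log_2$ needed to bring $D$ to at most 1.

**Theorem 4.2.** There is an absolute constant $c$ such that, for all $D,r,K$, every PMvGE satisfies
$$\frac N{D^2}\ \le\ \frac{c}{(\log^*D)^{1/4}}\sqrt{\frac K{rD}} .$$
Consequently, every $\mathcal D$ with $|\mathcal D|\ge\delta\binom D2$ has
$$K_r(\mathcal D)\ge(\delta/4c)^2\,rD\sqrt{\log^*D}.$$

Supplement C contains the proof. Combined with Proposition 4.1, the theorem implies the result of Ruzsa and Szemerédi. It also shows that, for large $D$, dimension $O(rD)$ cannot explain even one percent of the variance on one percent of the pairs.

The idea is to partition the views so that the served pairs are evenly distributed between most pairs of parts. We would like to infer that inner products are moderate on the other pairs too, and then use the bound on rank. As in the example, however, those inner products may be arbitrarily large. We therefore first shrink a few feature directions in each view, until no view dominates its part in any direction. The cost of this step does not depend on the sizes of the features.

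The proof also shows that the missing pairs in Section 4.2 must be chosen carefully. If each pair is observed independently with a fixed positive probability, then $K_r(\mathcal D)=\Omega(rD^{3/2})$ with probability tending to one.

## 5 One slope per view pair reduces the dimension to $r(2D-3)$

**Theorem 5.1.** For all $D\ge2$ and $r,K\ge1$, the suprema over PMvGE with slopes satisfy
$$\sup N=\sup\sum_{d<e}R^2_{de}=\min_{s\in\mathbb Z,\ 0\le s\le D/2}\left\{\frac{sK}r+\binom{D-2s}2\right\}. \tag{3}$$
Moreover, $K_r^{\rm slope}(\mathcal D_{\rm all})=r(2D-3)$.

Supplement D contains the proof. Suppose that $D\to\infty$ and $K/(rD)\to\kappa\in[0,2]$. Minimizing in (3), the optimal fraction of pairs served tends to $\kappa-\kappa^2/4$. Without slopes, it tends to zero for every finite $\kappa$.

The construction uses one block $\mathbb R^r$ for each $z=3,\dots,2D-1$. Set $u_{de}=0$ when $e\notin[D]\setminus\{d\}$. For $0<t<1$, define
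$$f^{(d)}(x)_z=t^{(z-2d)^2}u_{d,z-d}(x),\qquad \beta^{(d,e)}=t^{-2(d-e)^2}.$$
Since $(z-2d)^2+(z-2e)^2-2(d-e)^2=2(z-d-e)^2$, we have, uniformly in $x,x'$,
$$h^{(d,e)}(x,x')=\sum_z t^{2(z-d-e)^2}\langle u_{d,z-d}(x),u_{e,z-e}(x')\rangle=g^{(d,e)}(x,x')+O(t^2). \tag{4}$$

**Ranking needs no slopes.** A positive slope does not change the order of scores within a view pair. Fix any $\varepsilon>0$ and take $t$ small. Then ordinary PMvGE with these features correctly orders, within every view pair, any two links whose true similarities differ by at least $\varepsilon$. The quadratic cost in Theorem 4.1 thus comes from putting all pairs on a common scale.

**The slopes must be widely spread.** The construction has $B=t^{-2D(D-2)}$, so it is not a numerical recipe. Some divergence is unavoidable: by (2), if $K<r\binom D2$, then $B\to\infty$ as the error tends to zero.

## 6 Conclusion

We determined the worst-case dimension needed to hold all cross-view similarities of rank $r$. It is $r\binom D2$ for PMvGE and $r(2D-3)$ with slopes. Omitting a few pairs brings PMvGE close to linear dimension, but no dense choice of pairs reaches it.

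The factor between $\sqrt{\log^*D}$ and $D^{o(1)}$ in Table 1 remains open. Our bounds concern errors in the log-intensity, and we have not proved them for the Poisson deviance.

---

# Supplementary Material

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For real matrices, $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$. We use the Eckart–Young theorem: the squared Frobenius distance from a real or complex matrix to the matrices of rank at most $k$ is the sum of its squared singular values after the $k$ largest.

## A Reduction to matrices

Consider model (1) with a symmetric bilinear form $J$, on the family of Section 3.3. Let $S_{de}\in\mathbb R^{p\times r}$ select block $e$ of view $d$, so that $x_e=S_{de}^\top x$. Put
$$A_d=E[f^{(d)}(x)x^\top]\in\mathbb R^{K\times p},\qquad C_{de}=A_d^\top JA_e,\qquad T_{de}=S_{de}S_{ed}^\top,\qquad T_{dd}=0.$$

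The block matrix $C=(C_{de})_{d,e\in[D]}$, including its diagonal blocks, has size $Dp=2r\binom D2$ and rank at most $K$. Index its rows and columns by triples $(d,e,a)$ with $d\ne e$ and $a\in[r]$. Then $T=(T_{de})$ is the permutation matrix that exchanges $(d,e,a)$ and $(e,d,a)$.

The products of one coordinate of $x$ and one coordinate of $x'$ are orthonormal, and they are orthogonal to constants. In this system, $h^{(d,e)}$ has coefficient matrix $\beta^{(d,e)}C_{de}$ and $g_*^{(d,e)}$ has coefficient matrix $T_{de}$. Bessel's inequality gives
$$\|\beta^{(d,e)}C_{de}-T_{de}\|_F^2\le r(1-R^2_{de})\qquad(d\ne e). \tag{5}$$

## B Proof of Theorem 4.1

By rescaling $J$, assume that $1\le\beta^{(d,e)}\le B$. Define a block matrix $\Delta$ by $\Delta_{dd}=0$ and $\Delta_{de}=C_{de}-T_{de}/\beta^{(d,e)}$. By (5),
$$\|\Delta\|_F^2\le2r\sum_{d<e}(1-R^2_{de}).$$

We may assume $K<Dp$, since (2) is trivial otherwise. Let the columns of $Z$ be an orthonormal basis of $\ker C$. There are $k\ge Dp-K$ of them. A subscript $d$ will denote the $d$-th block of $p$ rows.

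Let $\Lambda_d$ be the $p\times p$ diagonal matrix equal to $\beta^{(d,e)}$ on block $e$. Multiplying $(CZ)_d=0$ by $\Lambda_d$ gives
$$(TZ)_d+\Lambda_d(\Delta Z)_d=-\Lambda_dC_{dd}Z_d .$$
Hence the matrix
$$Y_d=\begin{pmatrix}Z_d\\(TZ)_d\end{pmatrix}$$
lies within Frobenius distance $B\|(\Delta Z)_d\|_F$ of a matrix of rank at most $p$.

The rows of $Y_d$ are the rows of $Z$ indexed by $(d,e,a)$ and $(e,d,a)$. These indices are distinct, so $\|Y_d\|\le1$. By the Eckart–Young theorem,
$$\|Y_d\|_F^2\le p+B^2\|(\Delta Z)_d\|_F^2 .$$
Every row of $Z$ occurs in exactly two of the matrices $Y_d$. Summing over $d$ gives
$$2(Dp-K)\le2k\le Dp+B^2\|\Delta\|_F^2,$$
which proves (2).

For $B=1$, inequality (2) reads $\sum_{d<e}R^2_{de}\le K/r$. To attain it, assign each coordinate of $\mathbb R^K$ to a different choice of a pair $\{d,e\}$ and an index $a\in[r]$. In that coordinate, view $d$ outputs $(x_e)_a$, view $e$ outputs $(x'_d)_a$, and all other views output zero. Each coordinate explains exactly one unit of variance.

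Finally, (2) gives $K_r(\mathcal D_{\rm all})\ge r\binom D2$, and concatenation gives the reverse inequality. $\square$

## C Proof of Theorem 4.2

### C.1 Shrinking the features

The first lemma is a block version of the coherence-reducing reweighting of Cohen et al. (2015, Lemma 1). We prove it with a fixed-point equation of the kind used in robust scatter estimation (Maronna, 1976). We write $\operatorname{avg}$ for the average over the index set.

**Lemma C.1.** Let $A_d\in\mathbb R^{K\times p}$ for $d$ in a finite nonempty set $X$, and let $\lambda>0$. There are symmetric matrices $0\preceq\Pi_d\preceq I_p$ such that $P_d=A_d\Pi_d^2A_d^\top$ satisfies
$$P_d\preceq\lambda\operatorname{avg}_jP_j\quad(d\in X),\qquad \operatorname{avg}_d\|I-\Pi_d\|_F^2\le K/\lambda .$$

*Proof.* Fix $\eta>0$. For $\Sigma\succ0$, put
$$W_d=(I+A_d^\top\Sigma^{-1}A_d)^{-1},\qquad\Phi(\Sigma)=\eta I+\lambda\operatorname{avg}_dA_dW_dA_d^\top .$$
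Since $0\preceq W_d\preceq I$, the continuous map $\Phi$ sends the compact convex set
$$\{\Sigma:\ \eta I\preceq\Sigma\preceq\eta I+\lambda\operatorname{avg}_dA_dA_d^\top\}$$
into itself. By Brouwer's theorem, it has a fixed point $\Sigma$.

With $F_d=\Sigma^{-1/2}A_d$, we have
$$\Sigma^{-1/2}A_dW_dA_d^\top\Sigma^{-1/2}=F_d(I+F_d^\top F_d)^{-1}F_d^\top\preceq I,$$
and the trace of this matrix equals $\operatorname{tr}(I-W_d)$. Therefore
$$A_dW_dA_d^\top\preceq\Sigma=\eta I+\lambda\operatorname{avg}_jA_jW_jA_j^\top$$
and
$$\lambda\operatorname{avg}_d\operatorname{tr}(I-W_d)=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\eta I)\big)\le K.$$
Let $\eta\to0$ along a sequence on which every $W_d$ converges, and let $\Pi_d$ be the square root of the limit. The first claim follows by passing to the limit. The second follows because $(1-\sqrt w)^2\le1-w$ on $[0,1]$. $\square$

### C.2 A mixing inequality

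The next lemma is a matrix form of the expander mixing argument. Its error is relative, so it requires no bound on the matrices.

**Lemma C.2.** Let $P_d$ $(d\in X)$ and $Q_e$ $(e\in Y)$ be positive semidefinite $K\times K$ matrices with averages $\bar P,\bar Q$. Suppose that $P_d\preceq\lambda\bar P$ and $Q_e\preceq\lambda\bar Q$ for all $d,e$. Then every $W\in\mathbb R^{X\times Y}$ satisfies
$$\Big|\sum_{d,e}W_{de}\operatorname{tr}(P_dQ_e)\Big|\le\frac{\lambda\|W\|}{\sqrt{|X||Y|}}\sum_{d,e}\operatorname{tr}(P_dQ_e).$$

*Proof.* The range of $P_d$ lies in that of $\bar P$. Using the pseudoinverse, write $P_d=\bar P^{1/2}U_d\bar P^{1/2}$ with $0\preceq U_d\preceq\lambda I$ and $\operatorname{avg}_dU_d\preceq I$. Write $Q_e=\bar Q^{1/2}V_e\bar Q^{1/2}$ in the same way. For $Z=\bar P^{1/2}\bar Q^{1/2}$,
$$\operatorname{tr}(P_dQ_e)=\langle U_dZ,ZV_e\rangle .$$
Since $U_d^2\preceq\lambda U_d$ and $V_e^2\preceq\lambda V_e$,
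$$\sum_d\|U_dZ\|_F^2\le\lambda|X|\,\|Z\|_F^2,\qquad\sum_e\|ZV_e\|_F^2\le\lambda|Y|\,\|Z\|_F^2 .$$
By Cauchy–Schwarz, the left side of the lemma is at most $\lambda\|W\|\sqrt{|X||Y|}\,\|Z\|_F^2$. It remains to note that $|X||Y|\,\|Z\|_F^2=\sum_{d,e}\operatorname{tr}(P_dQ_e)$. $\square$

### C.3 Partitioning the views

Let $G$ be the adjacency matrix of $\mathcal D$, and consider a partition of $[D]$. For each ordered pair of parts $X,Y$, including $X=Y$, let $\rho_{XY}$ be the average entry of the submatrix $G_{XY}$. Put
$$W_{XY}=G_{XY}-\rho_{XY}\mathbf 1\mathbf 1^\top,\qquad\sigma_{XY}=\|W_{XY}\|.$$
Call the partition *$\varepsilon$-regular* if $\sum_{X,Y}\sigma_{XY}^2\le\varepsilon^2D^2$.

The following is a standard spectral form of Szemerédi's regularity lemma; compare Frieze and Kannan (1999). We include the proof to record the bound.

**Lemma C.3.** For $0<\varepsilon\le1$, there is an $\varepsilon$-regular partition into $m$ parts with $\log^*m\le30/\varepsilon^2$.

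*Proof.* Start with one part. The *energy* of a partition is the squared Frobenius norm of the projection of $G$ onto the matrices that are constant on each $X\times Y$. It lies in $[0,D^2]$.

Suppose that a partition into $m$ parts is not $\varepsilon$-regular. The pairs with $\sigma_{XY}^2\ge\varepsilon^2|X||Y|/2$ then contribute more than $\varepsilon^2D^2/2$ to $\sum\sigma_{XY}^2$. For each such pair, take unit top singular vectors $u,v$ of $W_{XY}$. From $\sigma_{XY}u=W_{XY}v$, we get
$$|u_d|\le\frac{\sqrt{|Y|}}{\sigma_{XY}}\le\frac{\sqrt2}{\varepsilon\sqrt{|X|}}.$$

Round the entries of $u$ toward zero to multiples of $1/(4\sqrt{|X|})$. The result $u'$ takes at most $13/\varepsilon$ values, with $\|u'\|\le1$ and $\|u-u'\|\le1/4$. Define $v'$ likewise. Then $u'^\top W_{XY}v'\ge\sigma_{XY}/2$.

Refine the partition by the level sets of all these vectors. This gives at most $m(13/\varepsilon)^{2m}$ parts. Each matrix $u'v'^\top$ is constant on the new cells and has Frobenius norm at most one. By Pythagoras, each chosen pair raises the energy by at least $\sigma_{XY}^2/4$. The total increase exceeds $\varepsilon^2D^2/8$, so the process stops within $8/\varepsilon^2$ steps.

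Let $L=\lceil13/\varepsilon\rceil$. In one step, $n=\max\{m,L\}$ grows to at most $n^{2n+1}\le2^{2^n}$. The final partition thus has $\log^*m\le\log^*L+16/\varepsilon^2\le30/\varepsilon^2$. $\square$

### C.4 Combining the estimates

**Proposition C.1.** Suppose that $\mathcal D$ has an $\varepsilon$-regular partition into $m$ parts. Then every PMvGE satisfies
$$\sum_{\{d,e\}\in\mathcal D}R^2_{de}\le\sqrt{K/r}\,\Big(\sqrt{8\varepsilon D^3}+\sqrt2\,mD\Big). \tag{6}$$

*Proof.* Fix $\lambda,\theta>0$. Apply Lemma C.1 within each part to the matrices $A_d$ of Supplement A. Put
$$\tilde C_{de}=\Pi_dC_{de}\Pi_e,\qquad\Delta_{de}=T_{de}-\Pi_dT_{de}\Pi_e .$$
For $d\ne e$, we use (5), $\|T_{de}\|_F^2=r$ and $\|\tilde C_{de}\|_F\le\|C_{de}\|_F$ to obtain
$$\begin{aligned}
rR^2_{de}&\le2\langle C_{de},T_{de}\rangle-\|C_{de}\|_F^2\\
&=\Big(2\langle C_{de},\Delta_{de}\rangle-\tfrac12\|C_{de}\|_F^2\Big)+\Big(2\langle\tilde C_{de},T_{de}\rangle-\tfrac12\|C_{de}\|_F^2\Big)\\
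&\le2\|\Delta_{de}\|_F^2+\Big(2\langle\tilde C_{de},T_{de}\rangle-\tfrac12\|\tilde C_{de}\|_F^2\Big).
\end{aligned} \tag{7}$$
Call an ordered pair of parts *good* if
$$\rho_{XY}\ge\theta+\lambda\sigma_{XY}/\sqrt{|X||Y|},$$
and *bad* otherwise. We bound the sum of $rR^2_{de}$ over ordered pairs with $G_{de}=1$ in three steps.

**Bad pairs.** By Cauchy–Schwarz and regularity, the number of ordered edges in bad pairs is at most
$$\theta D^2+\lambda\sum_{X,Y}\sigma_{XY}\sqrt{|X||Y|}\le(\theta+\lambda\varepsilon)D^2.$$
Each contributes at most $r$. For all remaining edges we use (7).

**Cost of shrinking.** Since $\Delta_{de}=(I-\Pi_d)T_{de}+\Pi_dT_{de}(I-\Pi_e)$,
$$\|\Delta_{de}\|_F^2\le2\|(I-\Pi_d)S_{de}\|_F^2+2\|(I-\Pi_e)S_{ed}\|_F^2 .$$
We have $\sum_{e\ne d}S_{de}S_{de}^\top=I$. Lemma C.1 therefore gives
$$2\sum_{d\ne e}\|\Delta_{de}\|_F^2\le8\sum_d\|I-\Pi_d\|_F^2\le8DK/\lambda .$$

**Good pairs.** Fix a good pair $X,Y$. The block matrix $(\tilde C_{de})_{d\in X,e\in Y}$ has rank at most $K$. Let $\tau$ be its Frobenius norm, so that its nuclear norm is at most $\sqrt K\tau$. The block matrix $(G_{de}T_{de})_{d\in X,e\in Y}$ is a partial permutation matrix, so its operator norm is at most one. Hence
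$$\sum_{d\in X,\,e\in Y}G_{de}\langle\tilde C_{de},T_{de}\rangle\le\sqrt K\,\tau .$$

Next, $\|\tilde C_{de}\|_F^2=\operatorname{tr}(P_dQ_e)$ for $P_d=A_d\Pi_d^2A_d^\top$ and $Q_e=JP_eJ$. These matrices satisfy the hypotheses of Lemma C.2. Taking $W=W_{XY}$ there yields
$$\sum_{d\in X,\,e\in Y}G_{de}\|\tilde C_{de}\|_F^2\ge\Big(\rho_{XY}-\frac{\lambda\sigma_{XY}}{\sqrt{|X||Y|}}\Big)\tau^2\ge\theta\tau^2 .$$
The last bracket in (7), summed over the edges of this pair, is thus at most
$$2\sqrt K\tau-\theta\tau^2/2\le2K/\theta.$$

There are at most $m^2$ good pairs. Adding the three estimates gives
$$2r\sum_{\{d,e\}\in\mathcal D}R^2_{de}\le\Big(r\lambda\varepsilon D^2+\frac{8DK}\lambda\Big)+\Big(r\theta D^2+\frac{2m^2K}\theta\Big).$$
Minimizing over $\lambda$ and $\theta$ proves (6). $\square$

**Proof of Theorem 4.2.** Take $\mathcal D=\{\{d,e\}:R^2_{de}>0\}$, so that the left side of (6) is $N$.

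If $\log^*D\ge60$, apply Lemma C.3 with $\varepsilon^2=60/\log^*D$. Then $\log^*m\le\frac12\log^*D$, which implies $m\le\log_2D$. Both terms in the bracket of (6) are $O(D^{3/2}(\log^*D)^{-1/4})$.

If $\log^*D<60$, the partition with one part is 1-regular, and (6) gives the same bound with a larger absolute constant.

The claim about $K_r$ follows from the last sentence of Section 3.3 and $\binom D2\ge D^2/4$. $\square$

**Randomly observed pairs.** Suppose that each pair is observed independently with a fixed positive probability. With probability tending to one, $|\mathcal D|=\Omega(D^2)$ and the centered adjacency matrix has operator norm $O(\sqrt D)$ (Füredi and Komlós, 1981). Then (6) applies with $m=1$ and $\varepsilon=O(D^{-1/2})$, and it gives $K_r(\mathcal D)=\Omega(rD^{3/2})$.

## D Proof of Theorem 5.1

Taking $\alpha^{(d,e)}=1$ and $\beta^{(d,e)}\to0$ makes $R^2_{de}\to0$ without affecting any other pair. The two suprema in (3) are therefore equal.

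### D.1 Matching the slopes with a low-rank matrix

Fix an integer $1\le s\le D/2$. Let $V_s$ be the variety of complex skew-symmetric $D\times D$ matrices of rank at most $2s$. It is irreducible, being the image of the polynomial map
$$(\xi_j,\zeta_j)_{j\le s}\mapsto\sum_j(\xi_j\zeta_j^\top-\zeta_j\xi_j^\top).$$
Where the leading $2s\times2s$ block is invertible, the rank condition determines the last diagonal block from the other entries. Thus $V_s$ has dimension
$$n_s=\binom D2-\binom{D-2s}2 .$$

We use two standard facts (Shafarevich, 2013). If $k$ polynomial equations are imposed on an irreducible complex affine variety of dimension $n$, every component of the solution set has dimension at least $n-k$. An irreducible complex affine variety of positive dimension is connected and unbounded in the Euclidean topology.

**Lemma D.1.** For any positive slopes, there is $H\in V_s$ with $|H_{de}|\le\beta^{(d,e)}$ for all $d<e$, and with equality for at least $n_s$ pairs.

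*Proof.* The zero matrix satisfies the inequalities. Among all $H\in V_s$ satisfying them, choose one whose set $\mathcal F$ of equalities is largest. Suppose that $|\mathcal F|<n_s$. Then
$$\{H'\in V_s:\ H'_{de}=H_{de}\text{ for all pairs in }\mathcal F\}$$
has an irreducible component of positive dimension through $H$. On this component, the continuous function
$$H'\mapsto\max_{\{d,e\}\notin\mathcal F}|H'_{de}|/\beta^{(d,e)}$$
is unbounded, and it is less than one at $H$. By connectedness, it equals one at some point. That point satisfies all the inequalities and has more equalities than $H$, a contradiction. $\square$

### D.2 Upper bound in (3)

The case $s=0$ is trivial. For $s\ge1$, take $H$ from Lemma D.1. Define block matrices $L,L^0$ with zero diagonal blocks by
$$L_{de}=H_{de}C_{de},\qquad L^0_{de}=\frac{H_{de}}{\beta^{(d,e)}}T_{de}\qquad(d\ne e).$$

Since $H_{dd}=0$, the formula for $L_{de}$ also holds when $d=e$. The matrix $H$ is a sum of at most $2s$ matrices of rank one. Hence $L$ is a sum of at most $2s$ copies of $C$ with rescaled rows and columns, and $\operatorname{rank}L\le2sK$.

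The matrix $L^0$ has at most one nonzero entry in each row and column. At least $2rn_s$ of its entries have modulus one, so at least $2rn_s$ of its singular values equal one. We now apply the Eckart–Young theorem, then $|H_{de}|\le\beta^{(d,e)}$, and then (5):
$$2rn_s-2sK\le\|L-L^0\|_F^2\le\sum_{d\ne e}\|\beta^{(d,e)}C_{de}-T_{de}\|_F^2\le2r\sum_{d<e}(1-R^2_{de}).$$
Rearranging gives
$$\sum_{d<e}R^2_{de}\le\frac{sK}r+\binom{D-2s}2.$$

For $s=1$ we have $n_1=2D-3$. The error is therefore bounded away from zero when $K<r(2D-3)$. Together with (4), this proves $K_r^{\rm slope}(\mathcal D_{\rm all})=r(2D-3)$.

### D.3 Lower bound in (3)

If $K\ge r(2D-3)$, then (4) gives the supremum $\binom D2$, which is the term $s=0$ of (3). Suppose that $K<r(2D-3)$.

Let $m_z$ be the number of pairs $d<e$ with $d+e=z$. In the construction of Section 5, keep the $K$ coordinates $(z,a)$, $a\in[r]$, with the largest values of $m_z$. As $t\to0$, a retained coordinate explains one unit of variance for each pair with sum $z$. Its effect on every other pair vanishes by (4).

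Let $s$ be the smallest retained value of $m_z$, so that $1\le s\le D/2$. Every coordinate with $m_z>s$ is retained. Therefore
$$\lim_{t\to0}\ r\sum_{d<e}R^2_{de}=\sum_{(z,a)\text{ retained}}m_z=sK+r\sum_z\max\{m_z-s,0\}.$$

The differences $e-d$ of the pairs with sum $z$ are the first $m_z$ terms of either $1,3,5,\dots$ or $2,4,6,\dots$. Thus $\max\{m_z-s,0\}$ counts those pairs with $e-d>2s$. Summed over $z$, their number is $\binom{D-2s}2$. The construction therefore approaches one of the terms in the minimum (3), and Section D.2 shows that no model exceeds any of them. $\square$

When only whole blocks are retained, (4) approximates every family of rank $r$ uniformly on the pairs whose sums are retained. Solving $\kappa-\kappa^2/4=\delta$ then gives the last entry of Table 1.
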